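\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Estimating Smooth Product Densities after Whitening:
A Subexponential Algorithm and a Matching Statistical Query Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf ABSTRACT}\\
Products of low-dimensional kernel density estimators avoid the curse of dimensionality when the variables form small independent blocks. If the blocks are independent only in unknown linear coordinates, whitening recovers these coordinates up to a rotation. This study determines the computational cost of that rotation. Suppose that the $d$-dimensional data are an affine image of independent blocks of bounded size, with sub-Gaussian tails and log-densities that are locally H\"older of order $\beta>1$ with polynomial growth. We construct an estimator that attains any fixed $L^1$ accuracy with $\exp\{O(d^{1/\beta}\log d)\}$ observations and operations. It needs no non-Gaussianity or identifiability condition. At any sufficiently small fixed accuracy, we prove a matching lower bound for all statistical query algorithms, although polynomially many observations suffice when computation is unrestricted. For independent univariate log-concave components, with no smoothness condition, both bounds hold with $\sqrt d$ in place of $d^{1/\beta}$.

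\section{Introduction}

Let $X_1,\ldots,X_N$ be independent observations from an unknown density $f$ on $\R^d$. The ordinary kernel density estimator (KDE) has squared error of order $N^{-4/(d+4)}$, a rate that calls for exponentially many observations in $d$. One remedy is to divide the variables into small groups and to multiply the KDEs of the groups. The sparse variable-sharpening (SVS) estimator of Nishida (2026) takes one group of at most $b$ variables, treats the others singly, and searches for the group with a genetic algorithm. In the data analysis of that paper, the observations are first whitened, and the group is chosen among the whitened coordinates. Whitening, however, is unique only up to a rotation (Kessy et al., 2018). A model that does not depend on this arbitrary choice is
\begin{equation}\label{model}
X=\mu+AZ,\qquad Z=(Z_1,\ldots,Z_m),
\end{equation}
where $\mu$ and the invertible matrix $A$ are unknown, and $Z_1,\ldots,Z_m$ are independent blocks of dimension at most $b$. It contains the SVS factorization in arbitrary linear coordinates. For $b=1$ it is the model of independent component analysis (ICA; Comon, 1994), and for general $b$ it goes back to Cardoso (1998). We ask whether independence still removes the curse of dimensionality in \eqref{model}, once the cost of finding the coordinates is counted.

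Earlier answers either fix $d$ or assume that the coordinates are easy to identify. In fixed dimension, Lepski (2013) adapts to an unknown partition of the given coordinates, and Lepski and Rebelles (2020) adapt to an unknown rotation in the plane. Samarov and Tsybakov (2004) obtain the one-dimensional rate in ICA under an identifiability condition. Samworth and Yuan (2012) introduce log-concave ICA, and Kubal et al.\ (2024) bound the sample complexity of density estimation in that model. Their bounds rely on conditions such as nonzero excess kurtosis to estimate the coordinates. Likewise, the polynomial-time ICA algorithms of Goyal et al.\ (2014) and Auddy and Yuan (2023) require a low-order cumulant of the components to stay away from zero. Such conditions are not part of the density estimation problem, since a direction that cannot be identified need not be found. On the negative side, Diakonikolas et al.\ (2017) show that a single direction along which many moments are Gaussian is hard to find by statistical queries, and Bruna et al.\ (2021) give cryptographic evidence of a similar kind. To our knowledge, the complexity of density estimation in \eqref{model} without an identifiability condition has not been determined, even for $b=1$.

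We determine it here, in the statistical query model of Kearns (1998), for two classes. In the first, the blocks have sub-Gaussian tails and log-densities of H\"older smoothness $\beta>1$. In the second, they are univariate and log-concave. The precise assumptions are in Section~\ref{theory}. For a sufficiently small fixed $L^1$ accuracy, the complexities are respectively
\[
\exp\{\Theta(d^{1/\beta}\log d)\}\qquad\text{and}\qquad \exp\{\Theta(\sqrt d\,\log d)\}.
\]
A product of low-dimensional KDEs attains this accuracy with a sample size and a running time of the same form. Thus, for statistical query algorithms, independence weakens the curse of dimensionality but does not remove it, and smoothness decides how much of it remains.

The exponent has a simple explanation. A $\beta$-smooth component can share its first $k$ moments with the normal law and still have relative entropy of order $k^{-\beta}$ from it. These small discrepancies add up over $d$ components, so they can be ignored only when $k$ is at least of order $d^{1/\beta}$. Detecting structure at order $k$ costs $d^{\Theta(k)}$.

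The upper bound requires two results that do not depend on recovering the true blocks. The first bounds the approximation error of \emph{any} factorization whose mixed cumulants are negligible up to order $k$. The second finds such a factorization, with blocks of size at most $b$, without a spectral gap. For this step we draw a random matrix that nearly commutes with the cumulants and cut its spectrum. The use of nearly commuting matrices for block diagonalization is due to Maehara and Murota (2011), and He and Kressner (2024) give a gap-free guarantee for $b=1$. We add a bound on the sizes of the resulting blocks, which we obtain from an eigenvalue-counting argument developed for random Schr\"odinger operators (Minami, 1996; Combes et al., 2009; Hislop and Krishna, 2015).

Section~\ref{theory} states the assumptions and theorems. Section~\ref{alg} describes the algorithm, and Section~\ref{discussion} considers the scope of the results. The proofs are collected in the Appendix.

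\section{Theoretical results}\label{theory}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $D(f\|q)=\int f\log(f/q)$ for relative entropy. The cumulant tensor of order $r$ of a density $f$ is $\kappa_r(f)$. Let $s$ be the largest integer smaller than $\beta$. The $C^\beta$ norm of a function on a set is the maximum of the suprema of its derivatives of orders $0,\ldots,s$ and the $(\beta-s)$-H\"older constants of its derivatives of order $s$. We assume {\bf A1} together with either {\bf A2} or {\bf A3}.

\medskip\noindent
{\bf A1.} The density $f$ is that of $X$ in \eqref{model}. Each $Z_j$ has dimension at most $b$, mean zero, identity covariance, and a density $f_j$.

\smallskip\noindent
{\bf A2.} For constants $\beta>1$ and $L\ge2$, every $f_j$ satisfies $0<f_j(z)\le Le^{-|z|^2/L}$. The $C^\beta$ norm of $\log f_j$ on the unit ball around $z$ is at most $L(1+|z|)^L$ for every $z$.

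\smallskip\noindent
{\bf A3.} We have $b=1$, and every $f_j$ is log-concave. In this case we put $\beta=2$.

\medskip
Conditions like {\bf A2} are common in density estimation on unbounded domains (e.g., Kruijer et al., 2010). Neither class excludes Gaussian or nearly Gaussian blocks. We call $f$ \emph{whitened} if $\mu=0$ and $A$ is orthogonal. Unless stated otherwise, $c,C,C_0,C_1,\ldots$ are positive constants depending only on $(b,\beta,L)$, and they are absolute under {\bf A3}. The values of $c$ and $C$ may change from line to line. Running times count operations on real numbers. A standard normal draw counts as one operation, and a symmetric eigendecomposition has cubic cost.

A \emph{decomposition} is a family $\cQ=\{Q_l\}$ of orthogonal projections onto mutually orthogonal subspaces, with $\sum_lQ_l=I_d$. Its \emph{width} is $\max_l\rank Q_l$. For a whitened $f$, let $q_\cQ$ be the product of the marginal densities of $f$ on the ranges of the $Q_l$. The first theorem shows that finitely many cumulants control the error of this approximation.

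\begin{Theorem}\label{T.approx}
Let $f$ be whitened and satisfy {\bf A1} and either {\bf A2} or {\bf A3}. There are constants $C_1$ and $C$ such that, for every integer $k\ge3$ and every decomposition $\cQ$,
\[
\max_{3\le r\le k}\|\kappa_r(f)-\kappa_r(q_\cQ)\|_F\le k^{-C_1k}
\quad\Longrightarrow\quad
D(f\|q_\cQ)\le C\,d\,k^{-\beta}.
\]
\end{Theorem}

For a list $\cM=(M_1,\ldots,M_J)$ of symmetric $d\times d$ matrices, define
\[
\off(\cM,\cQ)=\Bigl(\sum_{i=1}^J\Bigl\|M_i-\sum_lQ_lM_iQ_l\Bigr\|_F^2\Bigr)^{1/2}.
\]
This is the distance from $\cM$ to the lists that are block diagonal with respect to $\cQ$. The next theorem uses none of {\bf A1--3}.

\begin{Theorem}\label{T.block}
Let $\eta>0$ and $1\le b\le d$. Suppose that $\off(\cM,\cP)\le\eta$ for some decomposition $\cP$ of width at most $b$. Given only $\cM$ and $\eta$, Step~2 of Section~\ref{alg} runs in time polynomial in $d$ and $J$. With probability at least $0.99$, it returns a decomposition $\cQ$ of width at most $b$ such that
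\[
\off(\cM,\cQ)\le 2\cdot10^6\,d^6\,\eta .
\]
\end{Theorem}

A \emph{statistical query} (SQ) algorithm of tolerance $\tau$ has no direct access to the sample. It adaptively chooses measurable functions $g:\R^d\to[-1,1]$, and for each one an oracle returns an arbitrary number within $\tau$ of $\int gf$. The algorithm may be randomized, and its other computations are unrestricted. An average over $N$ observations has accuracy of order $N^{-1/2}$, so $\tau^{-2}$ plays the role of the sample size.

\begin{Theorem}\label{T.upper}
Let $f$ satisfy {\bf A1} and either {\bf A2} or {\bf A3}. There are constants $C_2$ and $C$ such that the following holds for $3\le k\le d$ and $N\ge d^{C_2k}$. The estimator $\widehat f$ of Section~\ref{alg} is computed in time $Nd^{Ck}$ and satisfies
\[
\|\widehat f-f\|_1\le C\sqrt d\;k^{-\beta/2}
\]
with probability at least $0.9$. For whitened $f$, the same guarantee is attained by an SQ algorithm with at most $d^{C_2k}$ queries of tolerance $d^{-C_2k}$.
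\end{Theorem}

\begin{Theorem}\label{T.lower}
For every $\beta>1$ there are $c,L_0,d_0>0$, depending only on $\beta$, with the following property. Let $d\ge d_0$ and $0<\rho\le1/2$, and let $k$ be an integer with
\[
d^{1/\beta}\le k\le \frac{c\,d\rho^2}{\log d}.
\]
Consider any SQ algorithm that makes at most $\exp(d\rho^2/40)$ queries of tolerance $\tau\ge\rho^{k/(12\beta)}$. There are a whitened density $f$, satisfying {\bf A1--2} with $b=1$ and $L=L_0$, and an oracle for $f$ such that the output satisfies
\[
\|\widehat f-f\|_1\ge c\sqrt d\;k^{-\beta/2}
\]
with probability at least $0.9$. If $\beta=2$, this density also satisfies {\bf A3}.
\end{Theorem}

For a class of whitened densities, let $T(d,\varepsilon)$ be the smallest integer $T$ with the following property. Some SQ algorithm with at most $T$ queries of tolerance $1/T$ has $L^1$ error at most $\varepsilon$ with probability at least $2/3$, for every density in the class and every oracle. The two bounds determine $\log T(d,\varepsilon)$ up to constant factors.

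\begin{Theorem}\label{T.main}
Consider the whitened densities satisfying {\bf A1--2}, with $b\ge1$, $\beta>1$ and $L\ge L_0$ fixed, or those satisfying {\bf A1} and {\bf A3}. Fix $a>0$. There are $c,C,\varepsilon_0,d_1>0$, depending only on the class parameters and $a$, such that
\[
c\,\Bigl(\frac d{\varepsilon^2}\Bigr)^{1/\beta}\log d\ \le\ \log T(d,\varepsilon)\ \le\ C\,\Bigl(\frac d{\varepsilon^2}\Bigr)^{1/\beta}\log d
\]
whenever $d\ge d_1$, $\varepsilon\le\varepsilon_0$ and $(d/\varepsilon^2)^{1/\beta}\le d^{1-a}$.
\end{Theorem}

\begin{Remark}\label{R.sample}
The obstacle is computational. Each $f_j$ is within $\varepsilon/d$ in $L^1$ of a histogram with $(d/\varepsilon)^C$ cells and rounded heights. By \eqref{affine} in the Appendix, the rotation can be rounded to a net with $(d/\varepsilon)^{Cd^2}$ elements. The whitened class therefore has $L^1$ metric entropy at most $(d/\varepsilon)^C$. After empirical whitening, the minimum distance estimator of Yatracos (1985) has error $O(\varepsilon)$ with $(d/\varepsilon)^C$ observations. In contrast, Theorem~\ref{T.lower} with $\rho=1/2$ shows that, at inverse polynomial tolerance, a small fixed error requires $e^{\Omega(d)}$ queries.
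\end{Remark}

\begin{Remark}
In terms of the sample size, Theorem~\ref{T.upper} gives a squared $L^1$ error of order $d(\log d/\log N)^\beta$ for $d^{3C_2}\le N\le d^{C_2d}$. In the range of Theorem~\ref{T.main}, SQ algorithms with comparable resources cannot improve on this logarithmic rate. For known blocks, the product of the blockwise KDEs converges at a polynomial rate in $N$.
\end{Remark}

\section{Algorithm}\label{alg}

The algorithm takes the sample and the order $k$ as its only inputs. In particular, it does not use $b$. Divide the sample into three parts of size $n=\lfloor N/3\rfloor$.

\medskip\noindent
{\bf Step 0:} Compute the mean $\widehat\mu$ and the covariance matrix $\widehat\Sigma$ of the first part. Replace every remaining observation $X_i$ by $\widetilde Y_i=\widehat\Sigma^{-1/2}(X_i-\widehat\mu)$.

\medskip\noindent
{\bf Step 1:} Compute the cumulant tensors $\widehat\kappa_3,\ldots,\widehat\kappa_k$ of the empirical distribution of the second part. Let $\cM$ be the list of all matrices $\widehat\kappa_r(\cdot,\cdot,i_3,\ldots,i_r)$, $3\le r\le k$, obtained by fixing all but the first two indices. Put $\eta=n^{-1/4}$.

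\medskip\noindent
{\bf Step 2:} Find the blocks from $(\cM,\eta)$.
\begin{enumerate}
\item On the space of symmetric $d\times d$ matrices, form the quadratic function
\[
\cL(G)=\sum_{i=1}^J\|GM_i-M_iG\|_F^2 .
\]
\item Draw $G$ from the Gaussian distribution on this space whose density is proportional to $\exp\{-\|G\|_F^2/2-\cL(G)/(2\eta^2)\}$.
\item Sort the eigenvalues of $G$. Cut the list wherever two consecutive eigenvalues differ by more than $\gamma=10^{-5}d^{-5}$.
\item Let $\cQ=\{Q_l\}$ consist of the spectral projections of the resulting clusters.
\end{enumerate}

\noindent
{\bf Step 3:} Let $b_l=\rank Q_l$. From the points $Q_l\widetilde Y_i$ of the third part, compute the Gaussian KDE $\widehat p_l$ on the range of $Q_l$, with bandwidth $n^{-1/(b_l+4)}$. Return
\[
\widehat f(x)=(\det\widehat\Sigma)^{-1/2}\prod_l\widehat p_l\bigl(Q_l\widehat\Sigma^{-1/2}(x-\widehat\mu)\bigr).
\]

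\begin{Remark}
The decomposition $\cQ$ need not be close to the true one. It may split a block whose dependence appears only above order $k$, and it may mix nearly Gaussian directions from many blocks. Theorem~\ref{T.approx} bounds the total cost of these mistakes.
\end{Remark}

\section{Discussion}\label{discussion}

A factorized estimator trades approximation error against variance. When the coordinates are unknown, there is a second trade-off, between approximation error and computation. Examining cumulants up to order $k$ costs $d^{O(k)}$ and leaves an approximation error of at most $Cdk^{-\beta}$. For the two classes studied here, and in the range of Theorem~\ref{T.main}, this trade-off is optimal among SQ algorithms up to a constant in the exponent. The lower bound already holds for $b=1$, so blocks of bounded size change only the constants. It applies to every search strategy, including genetic algorithms, that uses the data only through approximate averages of bounded functions.

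The results have several restrictions. The lower bound concerns SQ algorithms and is not a lower bound for all algorithms. The upper bound assumes that \eqref{model} holds exactly, and log-concavity without smoothness is treated only for $b=1$. The constants have not been optimized, and we make no claim about practical performance. It would be of interest to determine the exponent for multivariate log-concave blocks, and to find out whether the whole trade-off between queries and tolerance in Theorem~\ref{T.lower} can be attained.

\section*{Appendix}

\subsection*{Preliminaries}

We write $\phi$ for the standard normal density, $\Ent$ for differential entropy, and $\|W\|_r=(E|W|^r)^{1/r}$ for a random variable $W$.

\smallskip\noindent
{\it Moments.} Under {\bf A2}, each $Z_j$ is centered and has sub-Gaussian tails, so $Ee^{t^\top Z_j}\le e^{C|t|^2}$. By independence the same bound holds for $Z$. Hence $\|u^\top Z\|_r\le C\sqrt r$ for all unit vectors $u$ and all $r\ge1$. A univariate log-concave density $p$ with mean zero and variance one satisfies
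\begin{equation}\label{lc}
p\le1,\qquad p(x)\le Ce^{-c|x|},\qquad p\ge c\ \text{ on }[-c,c];
\end{equation}
see Lov\'asz and Vempala (2007, Section~5). Under {\bf A3}, the variable $u^\top Z$ has such a density. Thus $\|u^\top Z\|_r\le Cr$ under either assumption.

\smallskip\noindent
{\it Affine perturbations.} We have $\int(1+|z|)|\nabla f_j|\le C$. This is immediate under {\bf A2}. Under {\bf A3} it follows from \eqref{lc} and unimodality, with the derivative understood as a measure. The density $f_Z$ of $Z$ therefore satisfies $\int(1+|z|)|\nabla f_Z|\le Cd^2$. In particular, translation by $y$ changes $f_Z$, and each of its marginals, by at most $Cd^2|y|$ in $L^1$. Differentiating along the segment from $(I_d,0)$ to $(B,y)$ also gives
\begin{equation}\label{affine}
\|\det(B)f_Z(B\,\cdot+y)-f_Z\|_1\le Cd^2\bigl(\|B-I_d\|_F+|y|\bigr)
\end{equation}
whenever $\|B-I_d\|_F+|y|\le1/2$.

\smallskip\noindent
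{\it Moments and cumulants.} A mixed moment of order $r\le k$ is a sum, over at most $r^r$ set partitions, of products of cumulants. The inverse formula has the same form, with coefficients at most $r!$ in absolute value. If the moments of each order $r\le k$ are bounded by $(Ck)^r$, the cumulants are consequently bounded by $(Ck^3)^r$. Comparing the products factor by factor shows that, in either direction,
\begin{equation}\label{convert}
\text{entrywise errors of size }\delta\le1\text{ become errors of size at most }k^{Ck}\delta .
\end{equation}

\begin{Lemma}\label{L.char}
Suppose that $\|W\|_r\le C'\sqrt r$ for all $r\ge1$. There are $C_0,c_0>0$, depending only on $C'$, such that the following holds for $k\ge3$. If $W'$ has $k$ finite moments and its cumulants of orders $1,\ldots,k$ are within $k^{-C_0k}$ of those of $W$, then
\[
|Ee^{itW}-Ee^{itW'}|\le2^{-k}\qquad\text{for }|t|\le c_0\sqrt k .
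\]
\end{Lemma}

\begin{proof}
By \eqref{convert}, we can choose $C_0$ so that the first $k$ moments differ by at most $e^{-3k}$. Let $k'$ be the even number in $\{k-1,k\}$. Then $E(W')^{k'}\le EW^{k'}+1$. Taylor's formula bounds the difference of the characteristic functions by
\[
e^{|t|}e^{-3k}+\frac{|t|^{k'}}{k'!}\bigl(2EW^{k'}+1\bigr)\le e^{|t|-3k}+\Bigl(\frac{C|t|}{\sqrt{k'}}\Bigr)^{k'} .
\]
This is at most $2^{-k}$ if $c_0$ is small enough.
\end{proof}

The next lemma shows that, near the normal law, log-concavity acts as smoothness of order two.

\begin{Lemma}\label{L.lc}
Let $p$ be a log-concave density on $\R$ with mean zero and variance one. Suppose that the characteristic functions of $p$ and $\phi$ differ by at most $h^{11}$ on $[-1/h,1/h]$, where $h>0$ is below a small absolute constant. Then $D(p\|\phi)\le Ch^4$.
\end{Lemma}

\begin{proof}
Let $K$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$, with $K\ge c$ on $[-1,1]$. For example, normalize the square of the Fourier transform of an even, nonnegative, smooth function supported in $[-1/2,1/2]$. Let $\bar K$ be the restriction of $K$ to $|u|\le h^{-1/2}$. Fourier inversion, the bounds $p,\phi\le1$, and the decay of $K$ give
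\begin{equation}\label{local}
\int\bar K(u)\,(p-\phi)(x+hu)\,du=O(h^{10})\qquad\text{uniformly in }x.
\end{equation}
Put $R=\{12\log(1/h)\}^{1/2}$, so that $\phi(R)\le h^6$ and $\phi(R+4)\ge h^7$. Let $w=\log(p/\phi)$. Since $w(x)-x^2/2$ is concave,
\begin{align}
w(x)&\ge\min\{w(y_1),w(y_2)\}-(y_2-y_1)^2/8\qquad(y_1\le x\le y_2),\label{semi1}\\
w(x)&\le2w(y)-w(2y-x)+(x-y)^2,\label{semi2}
\end{align}
where the second inequality is used only at points at which $w$ is finite.

We begin with a rough bound. Uniformly in $|x|\le R+4$ and $|u|\le h^{-1/2}$, the ratio $\phi(x+hu)/\phi(x)$ tends to one as $h\to0$. By \eqref{local}, each interval $[x-\sqrt h,x+\sqrt h]$ with $|x|\le R+4$ therefore contains a point where $w\ge-1$ and a point where $w\le1$. Then \eqref{semi1} gives $w\ge-2$ for $|x|\le R+7/2$, and \eqref{semi2} gives $w\le5$ for $|x|\le R+3$. Comparing $\log p$ at $x$ and $x\pm1$ shows that its one-sided slopes at $|x|\le R+2$ are bounded by $C(1+|x|)$. It also shows that they are at most $-1$ at $R$ and at least $1$ at $-R$. Hence
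\begin{equation}\label{tail}
p(x)\le Ch^6e^{-(|x|-R)}\qquad(|x|\ge R).
\end{equation}

Next, fix $|x|\le R+2$ and let $\sigma$ be a slope of $\log p$ at $x$. Concavity gives $p(x+hu)\le p(x)e^{\sigma hu}$, and $|\sigma hu|\le1$ on the support of $\bar K$. Since $\bar K$ is even,
\begin{align*}
\int\bar K(u)p(x+hu)\,du&\le p(x)\{1+Ch^2(1+x^2)\},\\
\int\bar K(u)\phi(x+hu)\,du&\ge\phi(x)(1-Ch^2).
\end{align*}
Together with \eqref{local}, these inequalities yield
\begin{equation}\label{wlower}
w(x)\ge-Ch^2(1+x^2)\qquad(|x|\le R+2).
\end{equation}

Now let $|x|\le R$. By \eqref{wlower}, the negative part of the integrand in \eqref{local} has integral at most $Ch^2(1+x^2)\phi(x)$. By \eqref{local}, so does its positive part. Since $K\ge c$ on $[-1,1]$, some $y$ with $|y-x|\le h$ has $w(y)\le Ch^2(1+x^2)$. It follows from \eqref{semi2} and \eqref{wlower} that $|w(x)|\le Ch^2(1+x^2)$. Finally, $w\le1+x^2/2$ everywhere because $p\le1$. Using \eqref{tail}, we obtain
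\[
D(p\|\phi)=\int(pw-p+\phi)\le C\int_{|x|\le R}\phi w^2+\int_{|x|>R}\bigl\{(1+x^2)p+\phi\bigr\}\le Ch^4 .\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{T.approx}}

After a rotation we may take $A=I_d$, so that $f$ is the density of $Z$. Let $Z^{(l)}$ be independent copies of $Z$, and put $Z^*=\sum_lQ_lZ^{(l)}$. This vector has density $q_\cQ$, mean zero and identity covariance. Write $Z^*=(Z_1^*,\ldots,Z_m^*)$ according to the \emph{true} blocks.

The entropy $\Ent(Z)=\sum_j\Ent(Z_j)$ is finite, since the $f_j$ are bounded and have finite variance. The other entropies below are finite by subadditivity and the Gaussian upper bound. Viewing $Q_lZ$ as a vector in the range of $Q_l$, and applying subadditivity to $Z^*$, we have
\begin{equation}\label{key}
D(f\|q_\cQ)=\sum_l\Ent(Q_lZ)-\Ent(Z)=\Ent(Z^*)-\Ent(Z)\le\sum_{j=1}^m\Delta_j,
\end{equation}
where $\Delta_j=\Ent(Z_j^*)-\Ent(Z_j)$. It suffices to prove that $\Delta_j\le Ck^{-\beta}$ for each $j$. The Gaussian upper bound and the boundedness of $f_j$ give $\Delta_j\le C$, so we may assume that $k$ is large.

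Fix $j$, and put $p=f_j$ and $h=1/(c_0\sqrt k)$. Take $C_1=C_0+2$. Here $c_0$ and $C_0$ come from Lemma~\ref{L.char}, applied to the projections of $Z$ under {\bf A2} and to the normal law under {\bf A3}. Let $u$ be a positive integrable function with $|\log u(z)|=O(1+|z|^2)$. Gibbs' inequality gives $\Ent(Z_j^*)\le-E\log u(Z_j^*)+\int u-1$. Therefore
\begin{equation}\label{gibbs}
\Delta_j\le\bigl\{E\log u(Z_j)-E\log u(Z_j^*)\bigr\}+\int\Bigl(p\log\frac pu-p+u\Bigr).
\end{equation}
We shall approximate $p$ by a function $u$ for which the first term is small. This is in the spirit of the exponential family approximations of Barron and Sheu (1991).

\medskip\noindent
{\it The case of {\bf A2}.} Put $\ell(z)=\log p(z)+|z|^2/L$, so that $\ell\le\log L$. Let $R=\log(1/h)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $|z|\le1$ and to zero on $|z|\ge2$. Define
\[
v(z)=\chi(z/R)\,\ell(z),\qquad \pi(z)=\min(1+|z|,R)^L .
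\]
The $C^\beta$ norm of $v$ on the unit ball around $z$ is at most $C\pi(z)$, and $\pi(z+y)\le\pi(z)(1+|y|)^L$. Hence the remainder at $z+y$ of the Taylor polynomial of degree $s$ of $v$ at $z$ is at most $C\pi(z)|y|^\beta(1+|y|)^L$ for all $y$.

Let $K$ be a real Schwartz function whose Fourier transform is supported in the unit ball and equals one near the origin. Then $K$ has integral one, and all its moments of positive order vanish. The convolution $v_h$ of $v$ with $K$ at bandwidth $h$ thus satisfies
\[
|v_h(z)-v(z)|\le Ch^\beta\pi(z)\le1 .
\]
We use $u(z)=\exp\{v_h(z)-|z|^2/L\}$ in \eqref{gibbs}.

In the first term, the quadratic parts cancel because $Z_j$ and $Z_j^*$ have the same second moments. By Lemma~\ref{L.char}, applied in every direction, their characteristic functions differ by at most $2^{-k}$ on $|t|\le1/h$. This ball contains the support of the Fourier transform of $v_h$. The first term is therefore at most
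\[
C\|v\|_1h^{-b}2^{-k}\le CR^{L+b}h^{-b}2^{-k}\le Ck^{-\beta}.
\]

For the second term, note that $u=pe^{v_h-v}$ on $|z|\le R$. The integrand there is at most $p(v_h-v)^2$, and its integral is at most $Ch^{2\beta}$. On $|z|>R$ we have $p,u\le Ce^{-|z|^2/L}$ and $|\log(p/u)|=|\ell-v_h|\le C(1+|z|)^L$. That region contributes at most $Ce^{-R^2/(2L)}\le Ch^{2\beta}$. Hence $\Delta_j\le Ck^{-\beta}$.

\medskip\noindent
{\it The case of {\bf A3}.} Suppose first that all cumulants of $Z_j$ of orders $3,\ldots,k$ are at most $k^{-C_0k}$ in absolute value. Lemma~\ref{L.char}, with $W$ standard normal, verifies the hypothesis of Lemma~\ref{L.lc}, since $2^{-k}\le h^{11}$ for large $k$. As $Z_j^*$ has variance one,
\[
\Delta_j\le\Ent(\phi)-\Ent(p)=D(p\|\phi)\le Ck^{-2}.
\]

Otherwise, $Z_j$ has a cumulant $\lambda$ of some order $r\in\{3,\ldots,k\}$ with $|\lambda|>k^{-C_0k}$. Let $e$ be the $j$th coordinate vector, and contract the last $r-2$ indices of the cumulant tensors with $e$. From $\kappa_r(f)$ we obtain $\lambda ee^\top$. From $\kappa_r(q_\cQ)$ we obtain a matrix that is block diagonal with respect to $\cQ$. The squared distance from $ee^\top$ to such matrices is $1-\sum_l|Q_le|^4$. Consequently,
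\[
1-\max_l|Q_le|^2\le1-\sum_l|Q_le|^4\le\bigl(k^{-C_1k}/|\lambda|\bigr)^2\le k^{-8}.
\]
Choose $l$ attaining the maximum, and couple $Z$ with $Z^*$ by taking $Z=Z^{(l)}$. Then $Q_l(Z^*-Z)=0$, and so
\[
E|Z_j^*-Z_j|=E\bigl|\{(I_d-Q_l)e\}^\top(Z^*-Z)\bigr|\le2k^{-4}.
\]

Let $u$ be the convolution of $p$ with the Laplace density of scale $k^{-2}$. The function $\log u$ is $k^2$-Lipschitz, so the first term in \eqref{gibbs} is at most $2k^{-2}$. The function $p$ has total variation at most two, which gives $\|p-u\|_1\le2k^{-2}$. By \eqref{lc} and log-concavity, $p\ge cp(x)$ on the convex hull of $x$ and $[-c,c]$. This set contains an interval of length $c$ with endpoint $x$, and hence $p\le Cu$. The second term in \eqref{gibbs} is thus at most
\[
\int\frac{(p-u)^2}u\le C\|p-u\|_1\le Ck^{-2}.
\]
Substituting these bounds in \eqref{key} proves the theorem.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{T.block}}

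Let $\cA$ be the positive operator on symmetric matrices defined by $\langle G,\cA G\rangle=\|G\|_F^2+\cL(G)/\eta^2$. The matrix $G$ has covariance $\cA^{-1}$. Forming $\cA$, drawing $G$ and diagonalizing it take polynomial time. Since $E\langle G,\cA G\rangle=d(d+1)/2\le d^2$, with probability at least $1-1/400$ we have
\begin{equation}\label{markov}
\|G\|_F\le20d,\qquad\cL(G)^{1/2}\le20d\eta .
\end{equation}
In an eigenbasis of $G$, each entry of $GM_i-M_iG$ is the corresponding entry of $M_i$ multiplied by a difference of eigenvalues. Eigenvalues in different clusters differ by more than $\gamma$. Hence \eqref{markov} implies
\[
\off(\cM,\cQ)\le\cL(G)^{1/2}/\gamma\le2\cdot10^6d^6\eta .
\]

It remains to bound the sizes of the clusters. We first show that $G$ contains an independent random shift of each unknown block. Write $\cP=\{P_j\}$ and $\Gamma t=\sum_jt_jP_j$. The matrix $\Gamma t$ commutes with the $\cP$-block diagonal part of each $M_i$, and its operator norm is at most $|t|$. Thus $\cL(\Gamma t)\le4\eta^2|t|^2$, and $\langle\Gamma t,\cA\Gamma t\rangle\le(b+4)|t|^2$. The operator $\cA^{1/2}\Gamma$ and its adjoint therefore have norm at most $\sqrt{b+4}$. It follows that $\cA^{-1}-\Gamma\Gamma^*/(b+4)$ is positive semidefinite. We may consequently represent $G$ as
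\[
G=G_0+\sum_j\xi_jP_j ,
\]
where $G_0$ and the $\xi_j$ are independent and $\xi_j\sim N(0,1/(b+4))$. The density of $\xi_j$ is at most $\sqrt b$.

We now follow the counting argument of Combes et al.\ (2009), which Hislop and Krishna (2015) extended to perturbations of higher rank. For a compact interval $I$, let $1_I(H)$ be the spectral projection of a symmetric matrix $H$, and put $\nu_I(H)=\tr1_I(H)$. Let $P$ be an orthogonal projection. By interlacing, adding a positive multiple of $P$ to $H$ increases the number of eigenvalues above any given level by an amount between $0$ and $\rank P$. We use two consequences. First, adding any multiple of $P$ changes $\nu_I$ by at most $\rank P$. Second, for a smooth nondecreasing function $F$,
\[
\int_{-S}^S\tr\{PF'(H+tP)\}\,dt=\tr F(H+SP)-\tr F(H-SP)\le(\rank P)\int F' .
\]
Taking $F'\ge1_I$ with $\int F'$ arbitrarily close to $|I|$, and letting $S\to\infty$, we get
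\[
\int_\R\tr\{P\,1_I(H+tP)\}\,dt\le(\rank P)|I| .
\]
Integration over $\xi_j$ alone therefore gives
\begin{equation}\label{average}
E_{\xi_j}\tr\{P_j1_I(G)\}\le\sqrt b\,(\rank P_j)|I| .
\end{equation}
Since $\sum_jP_j=I_d$, summation yields $E\nu_I(G)\le\sqrt b\,d|I|$.

Let $G^{(j)}$ be $G$ with $\xi_j$ replaced by an independent copy. If $\nu_I(G)\ge b+1$, then $\nu_I(G^{(j)})\ge1$ for every $j$. Thus
\[
1\{\nu_I(G)\ge b+1\}\le\sum_j\tr\{P_j1_I(G)\}\;\nu_I(G^{(j)}).
\]
The matrix $G^{(j)}$ has the law of $G$ and does not involve $\xi_j$. Integrating first over $\xi_j$ in the $j$th term and using \eqref{average}, we find
\[
\Pr\{\nu_I(G)\ge b+1\}\le b\,d^2|I|^2 .
\]

A cluster with more than $b$ eigenvalues places $b+1$ of them in an interval of length $b\gamma$. Under \eqref{markov}, they then lie in one of at most $41d/(b\gamma)$ fixed intervals of length $2b\gamma$. The probability of this event is at most
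\[
\frac{41d}{b\gamma}\cdot b\,d^2(2b\gamma)^2=164\,b^2d^3\gamma<0.002 .
\]
Together with the probability that \eqref{markov} fails, this is less than $0.01$.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{T.upper}}

The constant $C_2$ is chosen after all the other constants in this proof. Let $\bar Z$ and $S$ be the sample mean and covariance of the unobserved $Z$-values of the first part. By Chebyshev's inequality, with probability at least $0.99$,
\[
|\bar Z|+\|S-I_d\|_F\le Cd\,n^{-1/2}.
\]
We condition on a first part for which this holds. Since $\widehat\Sigma=ASA^\top$, the matrix $O=\widehat\Sigma^{-1/2}AS^{1/2}$ is orthogonal. The transformed observations are copies of $\widetilde Y=OS^{-1/2}(Z-\bar Z)$. We compare them with $Y=OZ$, whose density $f_Y$ is whitened. We have $|\widetilde Y-Y|\le Cdn^{-1/2}(1+|Z|)$, and \eqref{affine} gives
\begin{equation}\label{white}
\|f_{\widetilde Y}-f_Y\|_1\le Cd^3n^{-1/2}.
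\end{equation}

There are at most $d^{k+1}$ monomials of degree at most $k$. By the moment bounds and $k\le d$, the expectations of each monomial under $\widetilde Y$ and $Y$ differ by at most $d^{Ck}n^{-1/2}$. Its variance under $\widetilde Y$ is at most $d^{Ck}$. Chebyshev's inequality, a union bound and \eqref{convert} show that, with probability at least $0.99$,
\begin{equation}\label{cumerr}
\Bigl(\sum_{r=3}^k\|\widehat\kappa_r-\kappa_r(f_Y)\|_F^2\Bigr)^{1/2}\le d^{Ck}n^{-1/2}\le\eta .
\end{equation}

Let $\cM_0$ be the list obtained in Step~1 from the tensors $\kappa_r(f_Y)$. Mixed cumulants of independent blocks vanish, so $\cM_0$ is block diagonal with respect to the true decomposition $\cP$ of $Y$. Hence $\off(\cM,\cP)\le\eta$. By Theorem~\ref{T.block} and \eqref{cumerr}, with probability at least $0.99$ the decomposition $\cQ$ has width at most $b$ and satisfies $\off(\cM_0,\cQ)\le Cd^6\eta$.

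Let $q_\cQ=\prod_lp_l$ be the product of the marginals of $f_Y$. Express the tensors in an orthonormal basis adapted to $\cQ$. Then $\off(\cM_0,\cQ)^2$ is the sum of the squared entries whose first two indices belong to different blocks. The tensor $\kappa_r(f_Y)-\kappa_r(q_\cQ)$ consists of the entries of $\kappa_r(f_Y)$ whose indices do not all belong to one block. In any such entry, one of the last $r-1$ indices lies in a different block from the first. By symmetry,
\[
\|\kappa_r(f_Y)-\kappa_r(q_\cQ)\|_F\le\sqrt{r-1}\,\off(\cM_0,\cQ)\le Cd^7n^{-1/4}\le k^{-C_1k}.
\]
Theorem~\ref{T.approx} and Pinsker's inequality now give
\begin{equation}\label{approxerr}
\|f_Y-q_\cQ\|_1\le C\sqrt d\,k^{-\beta/2}.
\end{equation}

The third part of the sample is independent of $\cQ$. Put $h_l=n^{-1/(b_l+4)}$. The translation bound and \eqref{white} give $\|E\widehat p_l-p_l\|_1\le Cd^2h_l+Cd^3n^{-1/2}$. The integrated variance of $\widehat p_l$ is at most $C/(nh_l^{b_l})$, and the density $E\widehat p_l$ has bounded second moment. Splitting the integral at a radius $R$, we obtain
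\[
E\|\widehat p_l-E\widehat p_l\|_1\le C\Bigl(\frac{R^{b_l}}{nh_l^{b_l}}\Bigr)^{1/2}+\frac C{R^2}.
\]
Take $R$ to be a small positive power of $n$. By Markov's inequality, with probability at least $0.99$,
\[
\Bigl\|\prod_l\widehat p_l-q_\cQ\Bigr\|_1\le\sum_l\|\widehat p_l-p_l\|_1\le Cd^4n^{-c}.
\]
This bound and \eqref{white} are at most $d^{-\beta}$ when $C_2$ is large. The $L^1$ distance is invariant under affine changes of variables, so \eqref{approxerr} proves the error bound. The four exceptional events have total probability at most $0.04$. Computing the moments, summing over set partitions, and performing Step~2 take $Nd^{Ck}$ operations.

For the SQ version, omit Step~0 and put $n=1/\tau$. Query each monomial after truncating it at $\pm\tau^{-1/2}$ and rescaling it to $[-1,1]$. The truncation and the oracle cause a total error of at most $d^{Ck}\tau^{1/2}$. Thus \eqref{cumerr} holds, and \eqref{approxerr} follows as before. In Step~3, query the probabilities of the cubes of side $1/R$ that partition $[-R,R]^{b_l}$, and form the histogram. Its $L^1$ error is at most
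\[
Cd^2/R+C/R^2+(2R^2)^b\tau .
\]
Taking the positive part and normalizing at most doubles this error. With $R=\lceil d^{\beta+3}\rceil$ and $\tau=d^{-C_2k}$, the errors sum over $l$ to at most $Cd^{-\beta}$. The number of queries is at most $d^{C_2k}$.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{T.lower}}

We use the moment matching idea of Diakonikolas et al.\ (2017) and the pairwise correlation method of Feldman et al.\ (2017). Here all $d$ directions are perturbed, each by a very small amount. Throughout the proof, $d$ is large in terms of $\beta$, and hence so is $k$.

\medskip\noindent
{\it The components.} Let $\omega_n$ be the $n$th Hermite function, normalized in $L^2(\R)$. It is a multiple of $H_n(x)e^{-x^2/2}$, where $H_n$ is orthogonal to all polynomials of lower degree under the weight $e^{-x^2}$. We use Cram\'er's bound $|\omega_n|\le1$ and the identity
\[
\omega_n'=\sqrt{n/2}\;\omega_{n-1}-\sqrt{(n+1)/2}\;\omega_{n+1}.
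\]
The classical asymptotic formulas (Szeg\H o, 1975, Section~8.22) give, for large $n$,
\[
|\omega_n(x)|\le Cn^{-1/4}\quad(x^2\le n),\qquad\int_{-1}^1\omega_n^2\ge cn^{-1/2}.
\]
Hence $|\omega_n(x)|\le Cn^{-1/4}(1+|x|)$ on $\R$, and $|\omega_n^{(i)}(x)|\le Cn^{i/2-1/4}(1+|x|)$ for $i\le\lceil\beta\rceil$. For a small constant $c_1>0$, the function
\[
\psi(x)=c_1k^{1/4}\omega_k(2x)e^{-3x^2/2}
\]
therefore satisfies
\[
\sup_x|\psi^{(i)}(x)|\le k^{i/2}\quad(0\le i\le\lceil\beta\rceil),\qquad\int\psi^2\phi\ge c .
\]
The product $\psi\phi$ is a multiple of $H_k(2x)e^{-4x^2}$. Thus $\psi$ is orthogonal in $L^2(\phi)$ to every polynomial of degree less than $k$.

Put $\alpha=k^{-\beta/2}/4$ and $p=\phi\,(1+\alpha\psi)$. This is a density with mean zero and variance one. For $i\le\lceil\beta\rceil$, the $i$th derivative of $\log(1+\alpha\psi)$ is bounded by $C\alpha k^{i/2}$. Its $s$th derivative changes over a distance $y$ by at most
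\[
C\alpha k^{s/2}\min(1,\sqrt k\,|y|)\le C|y|^{\beta-s}.
\]
Hence $p$ satisfies {\bf A2} for some $L_0$ depending only on $\beta$. If $\beta=2$, then $(\log p)''\le-1+\alpha k/(1-\alpha)<0$, so $p$ is log-concave.

For an orthogonal matrix $U$ with columns $u_1,\ldots,u_d$, define
\[
f_U(x)=\prod_{j=1}^dp(u_j^\top x),\qquad
\Lambda_U(x)=\frac{f_U(x)}{\phi_d(x)}-1=\sum_{S\ne\emptyset}\alpha^{|S|}\psi_{U,S}(x).
\]
Here $\phi_d$ is the standard normal density on $\R^d$, the sum runs over subsets of $\{1,\ldots,d\}$, and $\psi_{U,S}(x)=\prod_{j\in S}\psi(u_j^\top x)$. Inner products and norms of $\Lambda_U$ and $\psi_{U,S}$ are taken under $\phi_d$. Put $\sigma=\alpha\sqrt d$, so that $\sigma\le1/4$. The terms of the sum are orthogonal, and therefore
\begin{equation}\label{norms}
c\sigma^2\le\|\Lambda_U\|_2^2\le e^{\sigma^2}-1\le1 .
\end{equation}

\medskip\noindent
{\it Correlations.} Call a pair $(U,V)$ \emph{good} if every $k\times k$ submatrix of $U^\top V$ has operator norm at most $\rho$. Let $U$ and $V$ be independent and Haar distributed. For fixed unit vectors $x$ and $y$, concentration on the sphere gives
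\[
\Pr\{|x^\top U^\top Vy|>\rho/2\}\le2e^{-d\rho^2/8}.
\]
The unit sphere of $\R^k$ has a $1/4$-net with at most $9^k$ points. The norm of a $k\times k$ matrix is at most twice the maximum of its bilinear form over this net. If the constant $c$ in the theorem is at most $1/200$, it follows that
\begin{equation}\label{bad}
\Pr\{(U,V)\text{ is not good}\}\le2(9d)^{2k}e^{-d\rho^2/8}\le e^{-d\rho^2/10}.
\end{equation}

Fix a good pair, and let $1\le|S|,|S'|\le k$. Under $\phi_d$, the vectors $(u_j^\top x)_{j\in S}$ and $(v_j^\top x)_{j\in S'}$ are standard normal, and their cross-covariance has norm at most $\rho$. For functions of these two vectors, Hermite components of different degrees are orthogonal. Components of degree $r$ are paired through the $r$th tensor power of the cross-covariance, so their correlation is at most $\rho^r$. The expansion of $\psi_{U,S}$ contains only degrees at least $k|S|$, and $\|\psi_{U,S}\|_2\le1$. Thus
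\[
|\langle\psi_{U,S},\psi_{V,S'}\rangle|\le\rho^{k\max(|S|,|S'|)}\le\rho^{k(|S|+|S'|)/2}.
\]
The sum of these bounds over nonempty $S$ and $S'$ is at most $\{(1+\rho^{k/2})^d-1\}^2\le4d^2\rho^k$. The part of $\Lambda_U$ with $|S|>k$ has squared norm at most $\sum_{i>k}\sigma^{2i}/i!\le1/k!$. Using \eqref{norms}, we conclude that
\begin{equation}\label{corr}
|\langle\Lambda_U,\Lambda_V\rangle|\le4d^2\rho^k+\frac2{\sqrt{k!}}\le\rho^{k/(5\beta)}.
\end{equation}
For the last inequality, note that $k\ge d^{1/\beta}$ and $1/d\le\rho\le1/2$. These give $4d^2\rho^k\le\rho^{k/2}$ and $(k!)^{-1/2}\le d^{-k/(4\beta)}\le\rho^{k/(4\beta)}$.

\medskip\noindent
{\it Separation.} Since $\sigma^2\ge d^{-\beta}/16$, the right side of \eqref{corr} is $o(\sigma^2)$. A good pair therefore satisfies $\|\Lambda_U-\Lambda_V\|_2\ge c\sigma$. The partial products of $\prod_j\{1+\alpha\psi(u_j^\top x)\}$ form a martingale under $\phi_d$, with fourth moments at most $(1+11\alpha^2)^d\le e$. Its increments have $L^4$ norm at most $C\alpha$, so Burkholder's inequality gives $\|\Lambda_U\|_4\le C\sigma$. By H\"older's inequality, every good pair satisfies
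\begin{equation}\label{sep}
\|f_U-f_V\|_1\ge\frac{\|\Lambda_U-\Lambda_V\|_2^3}{\|\Lambda_U-\Lambda_V\|_4^2}\ge2c_2\sigma
\end{equation}
for a constant $c_2>0$.

\medskip\noindent
{\it The oracle.} Fix a query $g$, and note that $\int gf_U-\int g\phi_d=\langle g,\Lambda_U\rangle$. Let $\mathcal B$ be the set of $U$ for which this quantity exceeds $\tau$, and let $\theta$ be its Haar measure. By the Cauchy--Schwarz inequality and \eqref{norms}--\eqref{corr},
\begin{align*}
\theta^2\tau^2\le\bigl\|E\{1_{\mathcal B}(U)\Lambda_U\}\bigr\|_2^2
&=E\bigl\{1_{\mathcal B}(U)1_{\mathcal B}(V)\langle\Lambda_U,\Lambda_V\rangle\bigr\}\\
&\le\theta^2\rho^{k/(5\beta)}+e^{-d\rho^2/10}.
\end{align*}
We have $\tau^2\ge2\rho^{k/(5\beta)}$ and $1/\tau\le d^k\le e^{d\rho^2/200}$. Hence $\theta\le2e^{-d\rho^2/25}$. The same bound holds for $-g$.

Consider the oracle that returns $\int g\phi_d$ whenever this is a valid answer for $f_U$, and returns $\int gf_U$ otherwise. Fix the internal randomness of the algorithm, and run it with the answers $\int g\phi_d$. This produces a list of at most $e^{d\rho^2/40}$ queries and an output $\widehat f_0$, neither of which depends on $U$. By the union bound, the run with the oracle for $f_U$ is identical to this one, except for a set of $U$ of measure at most $4e^{d\rho^2/40-d\rho^2/25}$.

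By \eqref{sep}, the set $\{U:\|\widehat f_0-f_U\|_1<c_2\sigma\}$ contains no good pair. By \eqref{bad}, its measure is at most $e^{-d\rho^2/20}$. Since $d\rho^2\ge k$ is large, the two exceptional sets have total measure less than $0.1$. Averaging over the internal randomness, we find a $U$ for which the error is at least $c_2\sigma=c_2\sqrt d\,k^{-\beta/2}/4$ with probability at least $0.9$.\hfill$\Box$

\subsection*{Proof of Theorem~\ref{T.main}}

Put $k_\varepsilon=(d/\varepsilon^2)^{1/\beta}$. For the upper bound, take $k=\lceil C'k_\varepsilon\rceil$ with a large constant $C'$. Then $3\le k\le d$ for large $d$, and the error in Theorem~\ref{T.upper} is at most $\varepsilon$. Hence $T(d,\varepsilon)\le\lceil d^{C_2k}\rceil$.

For the lower bound, take $k=\lfloor c'k_\varepsilon\rfloor$, with $c'$ so small that the error in Theorem~\ref{T.lower} exceeds $\varepsilon$. If $\varepsilon_0$ is small, then $k\ge d^{1/\beta}$. Choose $\rho=d^{-a/4}$. For large $d$ we have $\rho\le1/2$ and $k\le cd\rho^2/\log d$. The densities in Theorem~\ref{T.lower} belong to the class under consideration. Therefore
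\[
T(d,\varepsilon)\ge\min\bigl\{\exp(d^{1-a/2}/40),\ d^{\,ak/(48\beta)}\bigr\}\ge d^{\,ck_\varepsilon},
\]
which is the required bound.\hfill$\Box$

\end{document}
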